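# RANDOMIZED SEPARATION OF PRECEDENCE FORCING CONSTRAINTS IN NEARLY QUADRATIC TIME (FOR POINTS OF THE SUBTOUR RELAXATION)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascheuer, Escudero, Grötschel, and Stoer separate the precedence forcing constraints of the sequential ordering problem on $n$ nodes with one maximum flow per precedence. Balas, Fischetti, and Pulleyblank separate a stronger class with $n$ maximum flows. Even with almost linear flow algorithms, these methods have worst case bounds $n^{4+o(1)}$ and $n^{3+o(1)}$. For points that satisfy the cardinality, degree, and subtour elimination constraints, we give a Monte Carlo algorithm that finds the exact largest violation for every precedence in total time $n^2\log^{O(1)}n$. In the same time it separates the stronger simple cut inequalities for all pairs of nodes. If a fixed additive tolerance is allowed, the precedence forcing constraints can be separated at such points in time almost linear in the number of nonzeros and precedences.

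**Key words.** sequential ordering problem, precedence constraints, separation algorithm, near-minimum cuts, flow augmentation

**AMS subject classifications.** 90C10, 90C35, 68W20

## 1. Introduction and problem definition

An instance of the *sequential ordering problem* consists of a set $V$ of $n\ge2$ nodes, arc costs, and an acyclic, transitive relation $R$ on $V$. One seeks a cheapest directed Hamiltonian path that visits $i$ before $j$ whenever $(i,j)\in R$. Let $A$ be the set of arcs that occur in some feasible path; in particular, $(j,i)\notin A$ if $(i,j)\in R$. Vectors indexed by $A$ are extended by zeros. We write $x(S:S')$ for the sum of $x$ over the arcs from $S$ to $S'$, and $A(W)$ for the set of arcs within $W$.

The cutting plane method of Ascheuer, Escudero, Grötschel, and Stoer [2] starts from the system

$$x(A)=n-1,\qquad x(V:v)\le1,\quad x(v:V)\le 1\quad(v\in V),\qquad x\ge0. \tag{1.1}$$

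It then adds violated *subtour elimination constraints* (SECs)

$$x(A(W))\le |W|-1,\qquad \emptyset\ne W\subseteq V, \tag{1.2}$$

and *precedence forcing constraints* (PFCs)

$$x(j:W)+x(A(W))+x(W:i)\le |W|,\qquad (i,j)\in R,\quad W\subseteq V\setminus\{i,j\}. \tag{1.3}$$

Let $z$ be the point to be separated and $m$ the number of its nonzero entries. For $(i,j)\in R$, let $\gamma_{ij}$ be the largest excess of the left side of (1.3) over the right side at $z$. We allow $W=\emptyset$, so that $\gamma_{ij}\ge0$.

Stronger inequalities are best written with a depot $0$. Put $V_0=V\cup\{0\}$, $x_{0v}=1-x(V:v)$, and $x_{v0}=1-x(v:V)$. Under (1.1), every node of $V_0$ has inflow and outflow one. If $(i,j)\in R$ and $(u,v,r)$ is one of $(0,i,j)$, $(i,j,0)$, $(j,0,i)$, then a feasible tour leads from $u$ to $v$ without passing through $r$. This gives the *simple cut inequalities* (see [3], [10], and, for related flow formulations, [14])

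$$x\bigl(S:V_0\setminus(S\cup\{r\})\bigr)\ge1,\qquad u\in S\subseteq V_0\setminus\{v,r\}. \tag{1.4}$$

Given (1.1), the case $(u,v,r)=(j,0,i)$, $S=W\cup\{j\}$ implies (1.3). Let $\varphi(u,v;r)\le1$ be the least value of the left side of (1.4) at $z$. It is the maximum flow from $u$ to $v$, with capacities $z$, after $r$ is deleted.

The main result of [2] is that the SECs can be separated with $n$ maximum flows and the PFCs with $|R|$ maximum flows. As noted there, (1.1) reduces the SECs to one undirected minimum cut, which now takes nearly linear time [11]. The PFCs are therefore the bottleneck. Balas, Fischetti, and Pulleyblank [3] delete the whole set $\pi(j)$ of predecessors of $j$ and obtain the *weak predecessor inequalities*

$$x\bigl(S:V_0\setminus(S\cup\pi(j))\bigr)\ge1,\qquad j\in S\subseteq V\setminus\pi(j). \tag{1.5}$$

These also imply the PFCs, and they need only $n$ flows. With the flow algorithm of [4], for polynomially bounded data, the two methods take $|R|m^{1+o(1)}$ and $nm^{1+o(1)}$ time, or $n^{4+o(1)}$ and $n^{3+o(1)}$ in the worst case. We know of no earlier subcubic bound for the PFCs or for a class that implies them. Faster algorithms for a single flow or cut [4], [7] leave little to gain as long as the subproblems are solved one at a time.

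We solve them together. Arithmetic operations and tosses of a coin with given bias count as one step. *High probability* means error probability at most $n^{-C}$ for any prescribed constant $C$.

**THEOREM 1.6.** *There is a randomized algorithm that, given $z$ satisfying (1.1), runs in time $O(n^2\log^{27}n)$ and with high probability does the following. If $z$ violates an SEC, it returns a most violated SEC. Otherwise it computes exactly*

(a) *the numbers $\gamma_{ij}$ for all $(i,j)\in R$, and*

(b) *the numbers $\varphi(0,i;j)$, $\varphi(i,j;0)$, $\varphi(j,0;i)$ for all distinct $i,j\in V$.*

*A set attaining any one of these values can then be listed in time $O(n)$. An inequality reported as violated is always violated.*

Thus a maximum flow per pair is replaced by polylogarithmic time per pair. The bound is optimal up to logarithmic factors, since the output in (b) has order $n^2$, as may the input. Part (b) covers unrelated pairs as well. It therefore also separates the inequalities of Gouveia and Pesneau [10] in which the right side of (1.4) is a precedence variable.

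The proof begins by turning every violated inequality into a cut of weight less than twice the minimum in one fixed graph. Cuts within a factor less than $5/4$ of the minimum can be displayed as intervals of a few circular orders [18], but we need the whole range up to two. Following Karger [11], we use a tree packing to make a cut cross few edges. A few nontree edges then connect its sides, much as in [6]. The flow augmentation theorem of Kim, Kratsch, Pilipczuk, and Wahlström [13] places the cut in a lattice of bounded dimension. There we use monotone search [1], [19] and range sums, as [9] and [15] do for cuts with two tree edges. Our contribution is to combine these tools so that lattices of total height $n^2\log^{O(1)}n$ serve all pairs $i,j$. The key steps are Lemmas 2.5 and 4.2.

Section 2 contains the cut model, and §3 the subroutines. In §4 we prove Theorem 1.6 and give an almost linear algorithm for separation with a fixed tolerance. Section 5 shows that a nearly quadratic bound for (1.5), or for the PFCs without the hypothesis (1.1), would give nearly quadratic triangle detection.

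## 2. A cut model

Let $z$ satisfy (1.1), extended to $V_0$ as above. If each pair $uv$ in $V_0$ is given weight $z_{uv}+z_{vu}$, the cut of $W\subseteq V$ has weight $2(|W|-z(A(W)))$. One minimum cut computation, in time $O(m\log^3n)$ [11], therefore settles the SECs. *Until the end of §4 we assume that $z$ satisfies (1.1) and (1.2).*

Replace each node $v\in V_0$ by two *copies* $v^-,v^+$, joined by an arc $(v^-,v^+)$ of weight one. For $z_{uv}>0$ add an arc $(u^+,v^-)$ of weight $z_{uv}$. The resulting graph $H$ has $N=2n+2$ *vertices*; the word *node* is reserved for $V_0$. We ignore directions unless we speak of arcs.

Let $c(X,Y)$ be the weight of the edges between disjoint sets $X$ and $Y$, and put $c(X)=c(X,\bar X)$, where $\bar X$ is the complement of $X$. The function $c$ is submodular. Every vertex has entering and leaving weight one, so the arcs entering $X$ have weight $c(X)/2$. For $W\subseteq V_0$, let $\hat W$ consist of both copies of all nodes in $W$.

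**LEMMA 2.1.** *If $X$ separates the two copies of a node, moving either copy to the other side does not increase $c(X)$. Moreover, $c(X)\ge2$ for every nonempty proper vertex set $X$.*

*Proof.* The moved vertex has total incident weight two, of which at least one is in the cut before the move. This proves the first claim.

If $X$ separates the copies of some node $u$, first reunite the copies of all other nodes. Then reunite those of $u$ on the side opposite to some other node. Hence, after taking complements if necessary, it suffices to consider $X=\hat W$ with $\emptyset\ne W\subseteq V$. In that case $c(X)=2(|W|-z(A(W)))\ge2$. □

Adding a vertex to a set changes its cut weight by two minus twice the weight between the vertex and the set. Since $z_{ji}=0$ for $(i,j)\in R$, the sets in (1.3) and (1.4) satisfy

$$c(\hat W\cup\{j^+,i^-\})=4-2\bigl(z(j:W)+z(A(W))+z(W:i)-|W|\bigr), \tag{2.2}$$

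$$c(\hat S\cup\{r^-\})=2+2z\bigl(S:V_0\setminus(S\cup\{r\})\bigr). \tag{2.3}$$

For distinct $i,j\in V$, call the six copies of $0,i,j$ *terminals*. A partition $(P,Q)$ of the terminals is *admissible* if each of $P$ and $Q$ contains a copy of $0$, or else copies of both $i$ and $j$. Put

$$\mu(P,Q)=\min\{c(X):P\subseteq X,\ X\cap Q=\emptyset\}.$$

By Lemma 2.1, the minimum is attained by a set that separates the copies of no node outside $\{0,i,j\}$. Consequently,

$$\mu(P,Q)=\begin{cases}4-2\gamma_{ij}&\text{for }P=\{j^+,i^-\},\ (i,j)\in R,\\ 2+2\varphi(u,v;r)&\text{for }P=\{u^-,u^+,r^-\}.\end{cases} \tag{2.4}$$

All these partitions are admissible, and all these values are at most four. It thus suffices to find an optimal set for every admissible partition with $\mu(P,Q)<4$.

For each such partition fix one optimal set $X$ and call it a *target*. There are $O(n^2)$ targets. They are used only in the analysis.

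Let $\eta=1/200$. A *side* of a target is one of $X,\bar X$. A side is *divided* if it has a partition into nonempty sets $Y_1,Y_2$ with $c(Y_1,Y_2)<\eta$. We then fix one such partition and call $Y_1$ and $Y_2$ *pieces*. A side that is not divided is itself a piece.

**LEMMA 2.5.** *The pieces of a target have the following properties.*

(a) *A piece of a divided side has cut weight less than $2+2\eta$.*

(b) *If a piece is partitioned into nonempty sets $Z,Z'$, then $c(Z,Z')\ge\eta$.*

(c) *Every piece contains a terminal.*

(d) *If both sides are divided, the union of two pieces from different sides has cut weight less than $2+4\eta$.*

*Proof.* Let $Y_1,Y_2$ be the pieces of a divided side. Then

$$c(Y_1)+c(Y_2)=c(X)+2c(Y_1,Y_2)<c(X)+2\eta. \tag{2.6}$$

Both terms on the left are at least two and $c(X)<4$, which gives (a).

For an undivided side, (b) and (c) hold by definition. If $Y_1$ is partitioned into $Z,Z'$, then
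$$2c(Z,Z')=c(Z)+c(Z')-c(Y_1)>2-2\eta,$$
which gives (b). If $Y_1$ contained no terminal, $Y_2$ would separate $P$ from $Q$. But (2.6) gives $c(Y_2)<c(X)$, contrary to optimality. This proves (c).

For (d), let $Y_3,Y_4$ be the pieces of the other side. Then
$$c(Y_1\cup Y_3)+c(Y_1\cup Y_4)=c(X)+2c(Y_1,Y_2)+2c(Y_3,Y_4)<4+4\eta,$$
and again both terms on the left are at least two. □

We call the sets in (a) and (d) the *narrow sets* of the target. There are at most eight of them.

## 3. Auxiliary graphs and subroutines

We first draw a sparse subgraph of $H$. Let $L=\lceil C_0\log N\rceil$, where $C_0$ is a sufficiently large constant.

**(3.1) Sampling Procedure.**

1. For each arc of $H$, toss $L$ independent coins with success probability equal to its weight. Keep one copy of the arc per success.
2. In the resulting multidigraph, find $\lceil(1-\eta)L\rceil$ arc-disjoint spanning arborescences directed away from $0^+$. Choose one of them, $T$, uniformly at random.
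3. Independently, put each edge of $H$ into a set $F$ with probability equal to its weight. Let $G$ be the undirected, unweighted graph $T\cup F$.

The procedure is abandoned if the multidigraph or $F$ has a vertex of degree more than $3L$, or if the arborescences do not exist.

By Edmonds' theorem [5], $q$ arc-disjoint spanning arborescences exist if every nonempty set avoiding the root is entered by at least $q$ arcs. Gabow's algorithms [8] test this condition and find the arborescences; for $q=O(\log N)$ and $O(N\log N)$ arcs they take $O(N^2\log^2N)$ time. This bound covers all of (3.1). Note that $G$ is connected, has maximum degree $O(\log n)$, and contains every edge $v^-v^+$.

**LEMMA 3.2.** *There is an absolute constant $p_0>0$ such that, for each target $X$, with probability at least $p_0$ the procedure is not abandoned and*

(i) *every narrow set avoiding $0^+$ is connected in $T$;*

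(ii) *every piece is connected in $G$;*

(iii) *at most $23$ edges of $G$ join $X$ and $\bar X$.*

*Proof.* The minimum cut of $H$ is two. For an integer $\alpha\ge1$, an $N$-vertex graph has at most $N^{2\alpha}$ cuts within a factor $\alpha$ of the minimum [12]. Hence at most $2N^{2\alpha+2}$ sets $Y$ satisfy $2\alpha\le c(Y)<2\alpha+2$.

For such a set, the number of sampled arcs entering it has mean $Lc(Y)/2$. By Chernoff's bound, its relative deviation exceeds $\eta$ with probability at most $2e^{-\eta^2L\alpha/3}$. Summing over $\alpha$, for large $C_0$ we find that with probability at least $1/2$ no set has such a deviation. Condition on an outcome of step 1 with this property.

The multidigraph then meets the degree bound, and the arborescences exist. As they are disjoint, the expected number of arcs of $T$ entering a set $Y$ is at most $\rho\,c(Y)/2$, where $\rho=(1+\eta)/(1-\eta)$.

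If $Y$ avoids $0^+$, the number of arcs of $T$ entering $Y$ equals the number of components of $T[Y]$. For narrow $Y$ this is a positive integer with mean less than $\rho(1+2\eta)<1.03$. Thus (i) fails with probability at most $8\cdot0.03<1/4$.

The sum of $c(Y)/2$ over all pieces is less than $4+2\eta$. So the expected number of arcs of $T$ joining different pieces is less than $4.1$, and the probability that there are at least $17$ is less than $1/4$. With probability at least $1/2$, therefore, (i) holds and there are at most $16$ such arcs. Fix a tree $T$ with these properties.

Deleting these arcs leaves at most $17$ subtrees, each within a piece. Call two subtrees of the same piece *linked* if the weight between them is at least $\eta/72$. A bipartition of at most $17$ objects separates at most $72$ pairs. By Lemma 2.5(b), the links therefore connect the subtrees of each piece, and at most $16$ links in all suffice for this.

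The set $F$ contains an edge of any given link with probability at least $1-e^{-\eta/72}$. Since $c(X)<4$, it contains at most seven edges between $X$ and $\bar X$ with probability at least $1/2$. These events concern disjoint sets of edges, so they all occur with probability at least $p_1=\frac12(1-e^{-\eta/72})^{16}$. They imply (ii) and (iii).

Finally, every vertex has expected degree two in $F$. For large $C_0$ the degree bound on $F$ fails with probability at most $p_1/2$. We may take $p_0=p_1/8$. □

We use flow augmentation in the following form. It is the special case of [13, Theorem 1.1] for inclusionwise minimal cuts.

**THEOREM 3.3** (Kim, Kratsch, Pilipczuk, and Wahlström). *Let a connected undirected multigraph with $h$ edges, distinct vertices $s,t$, and an integer $k$ no smaller than the minimum $(s,t)$-cut be given. A randomized algorithm adds edges in time $k^{O(1)}h$ with the following guarantee. Suppose that $s\in Y$, $t\notin Y$, both $Y$ and its complement are connected, and exactly $k$ edges join them. Then, with probability $2^{-O(k\log k)}$, no new edge crosses the cut of $Y$, and this cut is a minimum $(s,t)$-cut of the enlarged graph.*

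The next lemma is the monotone search of [1] and [19]; we include its short proof. A *box* is a product of integer intervals. A *slice* is obtained by fixing one coordinate. Componentwise minimum and maximum are denoted by $\wedge$ and $\vee$. A function $g$ on a box is *submodular* if $g(p\wedge p')+g(p\vee p')\le g(p)+g(p')$ for all $p,p'$. Such a function has a unique least minimizer on each slice.

**LEMMA 3.4.** *Fix $k$. Let $g$ be submodular on a $k$-dimensional box whose intervals have $h$ elements in total, and suppose that $g$ can be evaluated in constant time. The least minimizers of all slices can be found in time $O(h\log^{k-1}(2h))$.*

*Proof.* The case $k=1$ is trivial. In any dimension, the result also gives the least minimizer of the whole box: take it from the first slice, in the first coordinate, that attains the overall minimum.

For $k>1$ it suffices to treat the slices of the first coordinate. Let $(q,y)$ and $(q',y')$ be the least minimizers of two slices with $q<q'$. The inequality
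$$g(q,y\wedge y')+g(q',y\vee y')\le g(q,y)+g(q',y')$$
shows that $(q,y\wedge y')$ also minimizes the first slice. Hence $y\le y'$.

Solve the middle slice by induction, obtaining $y$. Recurse on the earlier slices with the other coordinates bounded above by $y$, and on the later slices with these coordinates bounded below by $y$. There are $O(\log 2h)$ levels. On one level there are at most $h$ subproblems, and their intervals in each coordinate overlap only at endpoints. Their intervals thus have $O(h)$ elements in total, and the level costs $O(h\log^{k-2}(2h))$. □

We now apply this to cuts. Number the vertices in a preorder of $T$. In time $O(n^2)$, tabulate the two-dimensional prefix sums of the weight matrix of $H$ in this order. Suppose that we know the edges of $T$ in a cut, and that there are at most $23$. The side avoiding $0^+$ consists of the vertices below an odd number of these edges, so it is a union of at most $23$ intervals. We can therefore store the cut in constant space and obtain its *exact weight in $H$* in constant time.

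Let $G'$ arise from $G$ by contracting two disjoint nonempty vertex sets to $s$ and $t$, deleting loops, and adding arbitrary edges. Suppose that $G'$ has $h$ edges and that its minimum $(s,t)$-cuts have $k\le23$ edges. Let $\mathcal L$ be the family of their $s$-sides, regarded as vertex sets of $H$.

**LEMMA 3.5.** *Given the table, the following can be done in time $O(h\log^{22}(2h))$. For every node $u$ whose copies are not both contracted into $t$, and for each of the four ways of placing $u^-,u^+$ inside or outside a set, find a member of $\mathcal L$ that minimizes $c$ subject to this placement, or report that there is none.*

*Proof.* Find $k$ edge-disjoint $(s,t)$-paths by augmentation. Direct their edges towards $s$, and give all other edges both directions. As in [16], the members of $\mathcal L$ are exactly the sets that contain $s$, avoid $t$, and have no leaving arc in this orientation. In particular, $\mathcal L$ is closed under intersection and union.

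A member $Y$ meets path $\nu$ in an initial segment, of $y_\nu(Y)$ vertices, say. The vector $y(Y)$ determines the $k$ edges of the cut. Since $G'$ is connected, it determines $Y$. Every edge of $T$ in the cut is among these $k$ edges, so $c(Y)$ can be found from $y(Y)$ in constant time. The map $y$ takes $\cap,\cup$ to $\wedge,\vee$.

Let $Y(\nu,q)$ be the set reachable from the $q$th vertex of path $\nu$. These sets contain $s$ and increase with $q$. They belong to $\mathcal L$ for $q$ in an interval $[1,\ell_\nu]$ and contain $t$ thereafter. One incremental search per path gives all vectors $y(Y(\nu,q))$ in time $O(h)$.

For $p$ in the box $\prod_\nu[1,\ell_\nu]$, put $Y(p)=\bigcup_\nu Y(\nu,p_\nu)$. This is the least member with $y(Y)\ge p$, and its vector is computable in constant time. Every member $Y$ has $y(Y)$ in the box and equals $Y(y(Y))$. Moreover,
$$Y(p\vee p')=Y(p)\cup Y(p'),\qquad Y(p\wedge p')\subseteq Y(p)\cap Y(p').$$

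We extend $c$ to the box by a standard penalty (cf. [17]). Write $|p|=\sum_\nu p_\nu$ and let $M=N+1$, which exceeds the total weight of $H$. The function $f(Y)=c(Y)+M|y(Y)|$ is submodular and nondecreasing on $\mathcal L$. By the two relations above,
$$g(p)=f(Y(p))-M|p|$$
is submodular on the box. If $p=y(Y)$ for a member $Y$, then $g(p)=c(Y)<M$. Otherwise $g(p)\ge M$. Lemma 3.4 thus yields, for all $\nu$ and $q$, a cheapest member with $y_\nu=q$ if there is one. Prefix and suffix minima do the same for the conditions $y_\nu<q$ and $y_\nu\ge q$.

It remains to express a placement in this form. Every vertex of $G'$ is joined to a vertex of the paths by a possibly empty sequence of nonpath edges, and no member separates the two. Its membership in $Y$ is therefore equivalent to one condition $y_\nu(Y)\ge q$. A single search finds these conditions for all vertices.

If the edge $u^-u^+$ was contracted or lies on no path, the two copies are always on the same side, and we are done. If it is the $q$th edge of path $\nu$, the placement is determined by whether $y_\nu$ is smaller than, equal to, or larger than $q$. □

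## 4. Separation algorithms

To apply Theorem 3.3 to a target, we need a known vertex in each piece. The terminals would do, but fixing both $i$ and $j$ leads to $n^2$ graphs of size $n$. We therefore fix only one of these nodes and obtain the other vertices from a decomposition of $T$.

Delete a centroid of $T$, that is, a vertex whose removal leaves components of at most half the size, and recurse in each component. Let $U(w)$ be the vertex set of the component in which $w$ is chosen. Each vertex lies in $O(\log n)$ sets $U(w)$, and so $\sum_w|U(w)|=O(n\log n)$. For the first centroid $w_0$, the set $U(w_0)$ contains all vertices. If $Y$ is connected in $T$, let $\tau(Y)$ be the first vertex of $Y$ to be chosen. Then $Y\subseteq U(\tau(Y))$.

**(4.1) Separation Algorithm (One Round).**

**Input.** The graph $H$.

**Output.** For some pairs of nodes and partitions of their terminals, a cut inducing that partition.

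1. Run (3.1), and stop if it is abandoned. Compute the table of prefix sums and the sets $U(w)$.
2. Enumerate all *tasks* $(v,a,b,w)$. Here $v\in V$, each of $U(a)$ and $U(b)$ contains a copy of $v$, and $w$ is any vertex with $|U(w)|\ge|U(a)|$. The *region* and the set of *seeds* of the task are
$$\Omega=U(a)\cup U(w),\qquad \Sigma=\{0^-,0^+,v^-,v^+,b,w\}.$$
3. For each task, each nonempty $\Sigma'\subseteq\Sigma\cap\Omega$ with $\Sigma'\ne\Sigma$, and each $k\in\{1,\dots,23\}$, do the following.
   - (a) In $G$, contract $\Sigma'$ to $s$. Contract the other seeds and all vertices outside $\Omega$ to $t$.
   - (b) If the minimum $(s,t)$-cut is at most $k$, apply Theorem 3.3. Continue only if the resulting graph has minimum $(s,t)$-cut exactly $k$.
   - (c) Apply Lemma 3.5. For each $u\in V\setminus\{v\}$ covered by the lemma, record each set found, and its complement, under the partition that it induces on the copies of $0,u,v$. Keep only the lightest set for each partition.

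**LEMMA 4.2.** *Let $X$ be a target for the nodes $i,j$, and suppose that Lemma 3.2(i) holds. Then there is a task with $v\in\{i,j\}$ such that every piece contains a seed and the region contains a side $Y$ of $X$. The side $Y$ can be chosen to contain a copy of the node in $\{i,j\}\setminus\{v\}$.*

*Proof.* Call a piece *$i$-private* if all its terminals are copies of $i$, and define *$j$-private* likewise. By Lemma 2.5(c), in a task with $v=i$ every piece that is not $j$-private contains a seed. The same holds with $i$ and $j$ exchanged. Call a task *global* if $a=w=w_0$. Its region contains both sides, so for a global task only the seeds need checking.

If no piece is $j$-private, the global task with $v=i$ and $b=w_0$ will do. The case with no $i$-private piece is symmetric. So suppose that both kinds occur. There are at most four pieces, and the one containing $0^+$ is not private. Hence one kind occurs exactly once. By symmetry, let $J$ be the only $j$-private piece.

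By admissibility, a whole side cannot be private. The side containing $J$ is therefore divided, say into $J$ and $I$. Admissibility also shows that the opposite side has at most one $i$-private piece.

Suppose that it has one, $K$. Then both sides are divided, and $J\cup K$ is a narrow set avoiding $0^+$. Put $b=\tau(J\cup K)$. The set $U(b)$ contains copies of both $i$ and $j$. There are two cases that we can settle at once.

- If $b\in J$, the global task with $v=i$ and this $b$ has a seed in every piece.
- If $b\in K$ and $I$ is not $i$-private, the same is true of the global task with $v=j$ and this $b$.

If the opposite side has no $i$-private piece, put $b=w_0$. In all cases that remain, $I$ is $i$-private, and $b\in K$ if $K$ exists.

Both $I$ and $J$ are now narrow sets avoiding $0^+$, so $\tau(I)$ and $\tau(J)$ are defined. Take the task
$$(v,a,b,w)=\begin{cases}(i,\tau(I),b,\tau(J))&\text{if }|U(\tau(I))|\le|U(\tau(J))|,\\ (j,\tau(J),b,\tau(I))&\text{otherwise.}\end{cases}$$
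Its region contains the side $Y=I\cup J$, which has copies of both $i$ and $j$. In the first case the only $j$-private piece contains $w$. In the second case $I$ contains $w$, and $K$, if it exists, contains $b$. So every piece contains a seed. □

*Proof of Theorem 1.6.* We first bound the time for one round. There are $n$ choices of $v$, and for each of them $O(\log^2n)$ choices of $a,b$. Since $|\Omega|\le2|U(w)|$, the regions of all tasks have total size $O(n^2\log^3n)$.

Only edges incident with $\Omega$ survive the contraction in step 3(a). The contracted graph therefore has $O(|\Omega|\log n)$ edges and can be built in this time. The same bound holds for step 3(b), since $k$ is bounded. Step 3(c) takes $O(|\Omega|\log^{23}n)$ time. One round thus costs $O(n^2\log^{26}n)$.

Now fix a target $X$. With probability at least $p_0$, the conclusions of Lemma 3.2 hold. Take the task and the side $Y$ from Lemma 4.2, and let $u$ be the node of $\{i,j\}$ other than $v$. Put $\Sigma'=\Sigma\cap Y$. This choice occurs in step 3, because both sides contain seeds and $Y\subseteq\Omega$.

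The contraction merges only vertices on the same side. Every piece is connected in $G$ and contains a seed, so both sides are connected after the contraction. They are joined by $k\le23$ edges. For this $k$, Theorem 3.3 makes $Y$ a member of $\mathcal L$ with probability bounded below by a positive constant.

All members of $\mathcal L$ agree with $Y$ on the copies of $0$ and $v$. Since $Y$ contains a copy of $u$, Lemma 3.5 covers $u$. It finds a member that also agrees with $Y$ on the copies of $u$ and has weight at most $c(Y)$. This member, or its complement, is optimal for the partition of the target.

Each round therefore succeeds for a given target with constant probability. After $O(\log n)$ independent rounds, with high probability an optimal set has been recorded for all $O(n^2)$ targets. If no set of weight less than four was recorded for a partition in (2.4), we report the value four, with $W=\emptyset$ or $S=\{u\}$ in the notation of (1.3) and (1.4). Formula (2.4) now gives (a) and (b).

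A recorded set is a union of a bounded number of intervals in the preorder of its round. In time $O(n)$ we can list it and reunite the copies of all nodes other than $0,i,j$. By Lemma 2.1 and (2.2)–(2.3), this yields the required $W$ or $S$. All recorded weights are exact, so a reported violation is correct whatever the random choices were. □

When $z$ and $R$ are sparse, the cut model gives a faster method if a tolerance is acceptable. We use the following result of El-Hayek, Henzinger, and Li [6, Theorem 1.4]. For fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximation of the minimum cut value of an $N$-vertex graph with polynomially bounded weights can be maintained in amortized time $N^{o(1)}$ per edge insertion or deletion. It is correct with high probability for an update sequence fixed in advance.

**THEOREM 4.3.** *Fix $0<\varepsilon<1$. Let $z$ satisfy (1.1) and (1.2) and be given by its $m$ nonzero entries. In time $(m+|R|)\,n^{o(1)}$, a randomized algorithm estimates all $\gamma_{ij}$ to within $\varepsilon/2$, with high probability. If $\max\gamma_{ij}>\varepsilon$, it then also returns a PFC violated by at least $\max\gamma_{ij}-\varepsilon$.*

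*Proof.* For $(i,j)\in R$, form $H_{ij}$ from $H$ by deleting $i^-i^+$ and $j^-j^+$ and adding weight two to each of the pairs
$$j^+i^-,\qquad j^-i^+,\qquad i^+0^-,\qquad 0^-0^+.$$
A cut that separates one of these pairs has weight at least two. So does a cut with all six terminals on one side, by Lemma 2.1. Every other cut separates $\{j^+,i^-\}$ from the other terminals, and its weight is two less than in $H$. By (2.4), the minimum cut of $H_{ij}$ is exactly $2-2\gamma_{ij}$.

Let $\theta=\varepsilon/(4N^2)$. In $H$ and in each $H_{ij}$, round the weights up to multiples of $\theta$ and add weight $\theta$ along a fixed spanning cycle. The graphs are now connected, their weights are polynomially bounded multiples of $\theta$, and each cut has changed by at most $\varepsilon/4$.

Build the modified $H$ in the dynamic structure. For each $(i,j)\in R$, pass to the modified $H_{ij}$ and back with $O(1)$ updates. As $m\ge n-1$, there are $O(m+|R|)$ updates in all. With approximation factor $1+\varepsilon/4$, we obtain $2-2\gamma_{ij}$ with error less than $\varepsilon$.

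The pair with the largest estimate has $\gamma_{ij}$ within $\varepsilon$ of the maximum. If the maximum exceeds $\varepsilon$, one exact minimum cut in its graph $H_{ij}$ [11] gives the required PFC. □

## 5. Further inequalities and general points

One might hope to extend Theorem 1.6 to the class (1.5), or to all nonnegative $z$, which the algorithm of [2] accepts. Either extension would detect a triangle in a $q$-vertex graph in time $q^2\log^{O(1)}q$. We know of no algorithm that does so.

**PROPOSITION 5.1.** *Let $\Gamma$ be a simple graph on $\{1,\dots,q\}$, $q\ge3$, without isolated vertices. In time $O(q^2)$ one can construct instances with $n=O(q)$ nodes and points $z$ of each of the following kinds.*

(a) *The point satisfies (1.1) and (1.2). It violates an inequality (1.5) if and only if $\Gamma$ has a triangle.*

(b) *The point is nonnegative and satisfies (1.2). It violates a PFC if and only if $\Gamma$ has a triangle.*

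*Proof.* Write $u\sim v$ for adjacency in $\Gamma$, and $d_v$ for the degree of $v$.

(a) Besides the depot, take nodes $j_u,k_u,k'_u,i_u$ for $u\le q$, nodes $a_t,b_t,e_t$ for $t\le2q$, and nodes $f_1,\dots,f_{q-1}$. List the nodes $i_u$ and $k'_u$ as $y_1,\dots,y_{2q}$. Define $z$ as follows.

- Node $j_u$ sends $1/q$ to $k_v$ if $u\sim v$, and $1/q$ to $k'_v$ otherwise.
- Node $k_v$ sends $1/(qd_v)$ to each $i_w$ with $v\sim w$, and $1/q$ to each $f_t$.
- The arcs of the cycles $(0,a_1,\dots,a_{2q},0)$ and $(0,b_1,\dots,b_{2q},0)$ have value $1/2$. So do all arcs $(y_t,a_t)$, $(y_t,b_t)$, $(a_t,e_t)$, and $(b_t,e_t)$.
- For $v\le q$, node $e_v$ sends $1-d_v/q$ to $k_v$ and $d_v/q$ to $k'_v$.
- The nodes $j_u$ and $i_u$ now lack a total inflow of $2q-1$. Each of the $2q-1$ nodes $e_{q+1},\dots,e_{2q},f_1,\dots,f_{q-1}$ supplies an equal share of every such deficit.

Every node has inflow and outflow one, so (1.1) holds. Let the predecessors of $j_u$ be all $e_t$, all $f_t$, and the nodes $i_w$ with $u\sim w$. There are no other precedences. The only arcs excluded from $A$ lead from a node $j_u$ to one of its predecessors, and $z$ vanishes on them.

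The two cycles can carry to $0$ any unit of supply distributed over the $y_t$. Hence every $y_t$ can send a unit flow to $0$. So can every $j_u$, by saturating its outgoing arcs and the arcs $(k_v,i_w)$ with $u\sim v$. A set $W\subseteq V$ containing one of these nodes therefore has outflow at least one. The other nodes of $V$ induce an acyclic support graph. Any nonempty set of them contains a node whose entire outflow leaves the set. This proves (1.2).

For a node without predecessors, (1.5) is an SEC. For $j_u$, the inequalities (1.5) hold exactly if a unit flow from $j_u$ to $0$ avoids $\pi(j_u)$. If $u$ lies in no triangle, the flow just described does so. If $u,v,w$ form a triangle, any unit flow must saturate $(j_u,k_v)$, but after deletion of $\pi(j_u)$ less than $1/q$ can leave $k_v$. Thus no such flow exists.

(b) Take a node $h$ and nodes $j_u,k_u,i_u$ for $u\le q$. Let $R=\{(i_w,j_u):u\sim w\}$ and $\theta=1/(4q)$. Give the arcs $(j_u,h)$ and $(h,i_u)$ value $1/2$, and the arcs $(h,k_u)$ value $1-\theta$. For $u\sim v$, give $(j_u,k_v)$ and $(k_u,i_v)$ value $\theta$. All other values are zero.

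Charge each arc at $h$ to its other end, and every other arc to its end of the form $j_u$ or $i_u$. No node is charged more than one, and $h$ is charged nothing. This proves (1.2) for $h\in W$. If $W$ is nonempty and $h\notin W$, then $z(A(W))\le|W|/4$ and $z(j_u:W)+z(W:i_w)\le1/2$. Such a set violates neither an SEC nor a PFC.

Consider a PFC for $(i_w,j_u)$ with $h\in W$. A node $j_v$ or $i_v$ has incident weight at most $3/4$, so removing it from $W$ increases the violation. Once all these nodes are removed, the violation is
$$\sum_{k_v\in W}\bigl(z_{j_uk_v}+z_{k_vi_w}-\theta\bigr).$$
This is positive for some $W$ exactly if $u$ and $w$ have a common neighbor. □

## 6. Conclusions

For points satisfying (1.1) and the SECs, all precedence forcing constraints and simple cut inequalities can be separated exactly in randomized nearly quadratic time. This lowers the worst case exponent from four for the method of [2], and from three for the route through [3], to two.

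The constants and the logarithmic exponent are large, and we make no claim of practical efficiency. When $m=O(n)$, the $n$ flows of [3] already take $n^{2+o(1)}$ time. In that range Theorem 1.6 gains by giving the values for all pairs, while Theorem 4.3 is faster for sparse $R$ but needs a tolerance. We leave open whether exact separation is possible in time almost linear in $m+|R|$, and whether Theorem 1.6 can be made deterministic.
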